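# Depth-first random polytopes: their generation, bias and collapse

Claude

*Autonomous unpublished manuscript*

A feasible system of linear inequalities in $\mathbb R^n$ can be generated by taking $m$ random hyperplanes in order, choosing each inequality direction by a fair coin, and reversing any choice that destroys feasibility. We analyze this procedure for large $n$ when the hyperplanes are independent and either have standard normal coefficients or are Euclidean random in the sense of May and Smith. It departs from the uniform selection of a region in a window of width $\sqrt n$ about $m=2n$. There the number of non-redundant constraints falls from about $2n$ to about $n$. For $m=2n+t$ with $\sqrt n\ll t\ll n/\log^{16}n$, the excess over $n$, multiplied by $t/n$, has an explicit limit law with mean $2/(1-\log 2)$. For $m\ge n^{1+\varepsilon}$ the excess is $O(\log m)$ in probability.

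*Key words:* Random Polytopes, Problem Generation, Depth-First Search, Redundant Constraints, Phase Transition.

## 1. Introduction

May and Smith [13] define a random polytope as a region selected uniformly from the partition of $\mathbb R^n$ by $m$ random hyperplanes. Their formulas show that, for $m\ge 2n$, it has on average $(2-o(1))n$ non-redundant constraints and at least $2^n/(n+1)$ vertices. Before giving an exact generator, they set aside a more obvious one, a depth-first search through the tree of inequality directions, because it favors regions bounded by early constraints. They do not estimate this bias. We ask what polytope the depth-first generator actually produces.

There are two reasons to ask. First, adding random constraints for as long as they are consistent is a natural way to build a feasible test problem, and one should know what is being built. Second, the procedure is the linear programming counterpart of the random satisfiable process of Krivelevich, Sudakov and Vilenchik [11]. It continues a random system past the point at which it would ordinarily become infeasible.

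We treat independent normal or Euclidean random hyperplanes in high dimension, and find that the bias is large. Soon after the $2n$th constraint, nearly half of the facets disappear. For $(2+\varepsilon)n\le m\le n^{O(1)}$, what remains has only $O(\log^2 n)$ more facets than a simplex, in probability, and hence quasi-polynomially many vertices. We know of no earlier estimate of these quantities for this generator.

Section 2 defines the procedure and the two distributions. Section 3 shows that the expected number of real choices made by the search is at most $2n+C\log m$, with $C$ independent of $n$. Section 4 locates the transition and bounds the number of facets beyond it. Section 5 derives the limit law of the collapse.

## 2. A definition for depth-first polytopes

As in [13], polytopes may be unbounded. A vector $A=(a,\alpha)\in\mathbb R^{n+1}$ represents the constraint $a\cdot y+\alpha\ge0$. It *cuts* a polytope if its hyperplane meets the interior. Let $A_1,A_2,\dots$ be independent with a law $\mu$ invariant under $A\mapsto-A$.

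**Depth-first procedure**

(1) Set $P_0=\mathbb R^n$.

(2) If $A_j$ is consistent with $P_{j-1}$, impose it to obtain $P_j$.

(3) Otherwise reverse it, so that $P_j=P_{j-1}$.

Discarding the constraint in Step (3) gives the same polytope. We write $f$ for the number of non-redundant constraints (facets) of $P_m$.

**Assumptions on the distribution**

Throughout, $\mu$ is one of the following.

(a) *Normal:* the standard Gaussian measure $\gamma$ on $\mathbb R^{n+1}$.

(b) *Euclidean* [13, Theorem 4]: the normal direction of the hyperplane is uniform, and its distance from the origin is independent and uniform on $[0,1]$.

We assume that $n$ exceeds an absolute constant and that $m\ge2$. The letters $c,C$ denote positive absolute constants, which may change from line to line. The symbols $O_P,o_P$ denote orders in probability as $n\to\infty$.

The two cases can be handled together. Under $\gamma$, the variable $b=\sqrt n\,\alpha/|a|$ is independent of $a/|a|$ and has Student's density $s_n$. After a change of scale in $\mathbb R^n$, case (b) is represented by
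$$\mu=\psi\gamma,\qquad \psi=\mathbf 1\{|b|\le10\}/(20s_n(b)).$$
Thus in both cases $c\mathbf 1\{|b|\le10\}\gamma\le\mu\le C\gamma$.

Given a unit vector $x\in\mathbb R^{n+1}$, write $A=\sigma x+A'$ with $A'=(a',\alpha')\perp x$. Let $\gamma'$ be standard Gaussian measure on $x^\perp$. The event $\Omega_x=\{|\alpha'|\le4,\ |a'|\ge1+\sqrt n/2\}$ has $\gamma'(\Omega_x)\ge0.99$, and together with $|\sigma|\le1$ it implies $|b|\le10$. Hence
$$c\,\mathbf 1\{|\sigma|\le1,\ A'\in\Omega_x\}\,d\sigma\,d\gamma'\ \le\ d\mu\ \le\ C\,d\sigma\,d\gamma'. \tag{1}$$

**Measures of size**

For a bounded set $U$, let $w(U)=E\sup_{u\in U}g\cdot u$, where $g$ is standard Gaussian. Then $\operatorname{diam}U\le\sqrt{2\pi}\,w(U)$. We use three standard facts [6, 12].

* An $L$-Lipschitz function of $g$ has variance at most $L^2$. It deviates from its mean by $r$ in a given direction with probability at most $e^{-r^2/2L^2}$.
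* An $L$-Lipschitz map multiplies $w(U)$ by at most $L$.
* (Gordon's bounds.) Let $U$ be compact and contained in the ball of radius $\rho$ about $0$, and let $\Gamma$ have $k$ independent Gaussian rows. The minimum and maximum of the support function of $\Gamma U$ over unit vectors are $\rho$-Lipschitz in $\Gamma$, and their means lie within $\rho\sqrt k$ of $w(U)$.

For a full-dimensional polytope $P$, let $\hat P$ be the closed cone generated by $P\times\{1\}$, and let $T$ be its intersection with the unit sphere. Put
$$h(A)=\max_{x\in T}A\cdot x,\qquad w=w(T),\qquad p=\mu\{A\text{ cuts }P\}.$$
Thus $A$ cuts $P$ exactly when $h(A)>0$ and $h(-A)>0$. The values $w_j,p_j$ belonging to $P_j$ are non-increasing in $j$.

The *chart* of $P$ at $x\in T$ is the convex set $Q=\{z\perp x:x+z\in\hat P\}$. If $Q$ is bounded, $\hat P$ is the cone over $x+Q$. The map $z\mapsto(x+z)/|x+z|$ is bi-Lipschitz on the unit ball $B$, so $w(Q\cap B)\le Cw$. If $\operatorname{diam}T\le\frac12$, then $Q\subset B$ and $w\le w(Q)\le Cw$. In that case
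$$A\text{ cuts }P\iff-h_+<\sigma<h_-,\qquad\text{where } h_\pm=\max_{z\in Q}(\pm A'\cdot z). \tag{2}$$

## 3. Branching of the depth-first search

Let $M$ be the number of $j\le m$ for which $A_j$ cuts $P_{j-1}$. These are the only steps with a real choice. Given the hyperplanes, the region produced has probability $2^{-M}$, as in Knuth's random probe of a search tree [10]. So $EM$ is the entropy of the selection in bits. For a uniform selection this entropy is the binary logarithm of the number of regions,
$$R(m,n)=\sum_{i=0}^n\binom mi,$$
and is at least $n\log_2(m/n)$.

We first estimate the effect of one step.

**Lemma 1.** *Let one step of the procedure take $P$ to $P'$, with corresponding $T',w',p'$. Then:*

(a) $c\min(w,1)\le p\le Cw$ *and* $1-p\le Ce^{-w^2/2}$;

(b) $E(w-w')\ge c\min(w,1)^3/w$;

(c) $E(1-p')\le Ce^{-w^2/4}$;

(d) *if $\operatorname{diam}T\le\frac12$, then $\Pr(A\text{ cuts }P,\ p'\le r)\le Cr$ for all $r>0$.*

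**Proof.** (a) Fix $x\in T$. Let $U$ be the orthogonal projection of $T$ on $x^\perp$, and let $\rho=\max_{u\in U}|u|\le\sqrt{2\pi}\,w(U)$. Every $x'\in T$ satisfies $1-x\cdot x'\le2\rho$. This is trivial if $\rho=1$. Otherwise $x\cdot x'$ is positive on the connected set $T$, and $1-x\cdot x'\le\rho^2$.

With $h_U(A')=\max_{u\in U}A'\cdot u$, it follows that $h(A)\le h_U(A')+\sigma+2\rho\sigma_-$, where $\sigma_-=\max(-\sigma,0)$. Taking Gaussian means gives $w\le3w(U)$. Since $h_U\ge0$ and $Eh_U^2\le(1+2\pi)w(U)^2$, the Paley–Zygmund inequality gives $\gamma'\{h_U\ge w/6\}\ge1/30$.

Put $s=\min(w/6,1)$. By (1), the event
$$\mathcal E_x=\{-s<\sigma<-s/2,\ h_U(A')\ge s\}$$
has $\mu(\mathcal E_x)\ge cs$. On this event $A$ takes both signs on $T$, so $p\ge cs$.

For $w\le1/6$ the bound $p\le Cw$ follows from (1) and (2), and otherwise it is trivial. Finally, $1-p\le C\gamma\{h\le0\}\le Ce^{-w^2/2}$.

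(b) Fix $g$ and $u>0$, and take $x\in T$ to maximize $g\cdot x$. The function
$$D(A)=h(g+uA)-h(g)-u\sigma$$
is convex and non-negative. If $A$ cuts $P$, then $A\cdot x'\ge0$ on $T'$, so $\max_{T'}g\cdot x'\le h(g+uA)$. Consequently $h(g)-\max_{T'}g\cdot x'$, which is never negative, is at least $us/2-D(A)$ on $\mathcal E_x$.

The $\gamma'$-mean of $D(\sigma x+A')+D(-\sigma x+A')$ is even and convex in $\sigma$, and hence non-decreasing in $|\sigma|$. Therefore
$$E_\mu[D;\,|\sigma|\le s]\le CE_\gamma[D;\,|\sigma|\le s]\le Cs\,E_\gamma D.$$
Averaged over Gaussian $g$, the quantity $E_\gamma D$ becomes $(\sqrt{1+u^2}-1)w\le u^2w/2$. Thus
$$E(w-w')\ge cus^2-Csu^2w.$$
Take $u$ to be a small constant multiple of $s/w$.

(c) Apply Gordon's bounds to $\hat P\cap B$, whose width is at least $w$. Its image under two Gaussian rows contains a neighborhood of $0$, except with probability $Ce^{-w^2/4}$. The same estimate holds for two rows of law $\mu\le C\gamma$. When the image contains such a neighborhood, the first row cuts $P$ and the second cuts $P'$.

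(d) We may assume $r$ small, so that $p'\le r$ implies $w'\le Cr$ by (a). The retained part of $Q$ contains a homothetic copy of $Q$ with ratio $(\sigma+h_+)/(h_++h_-)$, centered at a maximizer of $A'\cdot z$. Given $A'$, the event therefore confines $\sigma$ to an interval of length $Cr(h_++h_-)/w(Q)$. Now apply (1). ∎

**Theorem 1.** *Let $\tau$ be the index of the first reversed constraint.*

(a) *$\tau$ is distributed as the waiting time for $n+1$ heads in fair coin tossing.*

(b) *$Ep_{\tau+s}\le C/(s+1)$ for all $s\ge0$.*

(c) $EM\le2n+C\log m$.

**Proof.** (a) This is the classical sign count of Wendel [15]. The event $\tau>j$ says that the first $j$ coin tosses select one of the $R(j,n)$ regions. Its probability is $2^{-j}R(j,n)$, which is the probability of at most $n$ heads in $j$ tosses.

(b) While $w_j>1$, Lemma 1(b) shows that $w_j^2$ decreases in conditional mean by at least $c$ per step. Starting from width $w$, the expected number of such steps is thus at most $Cw^2$. In particular, for $r\ge1$, the expected number of $j$ with $r<w_j\le r+1$ is at most $C(r+1)^2$.

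A reversal follows $P_j$ with probability $(1-p_j)/2$. By Lemma 1(a),
$$\Pr(r<w_\tau\le r+1)\le C(r+1)^2e^{-r^2/2}.$$
Hence $Ew_\tau^2\le C$, and the first time $\tau'\ge\tau$ with $w_{\tau'}\le1$ satisfies $E(\tau'-\tau)\le C$.

Put $u_s=Ew_{\tau'+s}$. Lemma 1(b) and Jensen's inequality give $u_{s+1}\le u_s-cu_s^2$, whence $u_s\le C/(s+1)$. The claim follows from
$$Ep_{\tau+s}\le\Pr(\tau'-\tau>s/2)+Cu_{\lfloor s/2\rfloor}.$$

(c) A constraint that fails to cut is reversed with probability $\frac12$. The number of such constraints among the first $\tau$ therefore has mean
$$E\sum_{j<\tau}(1-p_j)=2. \tag{3}$$
Thus $EM\le E\tau-2+\sum_{s<m}Ep_{\tau+s}\le2n+C\log m$. ∎

The same sum shows that, on average, at most $C\log m$ facets come from constraints later than $\tau$. This quantifies the preference for early constraints noted in [13]. Since $\tau=2n+O_P(\sqrt n)$, we also obtain
$$\Pr(tp_{2n+t}>r)\le C/r+o(1)\qquad\text{if }t/\sqrt n\to\infty. \tag{4}$$

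## 4. Aggregate properties of depth-first polytopes

Earlier results on face numbers in high dimension concern other selection rules. Cover and Efron [3] and May and Smith [13] found the means for a uniformly selected region. Hug and Schneider [7] and Godland, Kabluchko and Thäle [5] studied thresholds of these means in the conical setting, and Kabluchko [9] obtained limit distributions there with $m-n$ fixed. For the region covering the origin in an isotropic Poisson partition, Kabluchko [8] showed that the mean number of facets is asymptotic to $\sqrt{2\pi/3}\,n^{3/2}$. Iterated random division of cells was studied in the plane by Cowan [4].

The depth-first rule depends on the order of the constraints, so the counting identities behind the uniform case do not apply. We compare it instead with a system of independent constraints in which nothing is reversed. Write $E_0$ for expectation in that system. Let $A^{(1)},A^{(2)},\dots$ be the constraints that cut during the depth-first procedure.

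**Lemma 2.** *Let $G_\ell\ge0$ be a function of $\ell$ constraints, for each $\ell\le m$. Then*
$$\max_{\ell\le M}G_\ell(A^{(1)},\dots,A^{(\ell)})\le\exp\big(O_P(\log^2m)\big)\max_{\ell\le m}E_0G_\ell.$$

**Proof.** Given its predecessors, $A^{(i)}$ has law $\mu$ conditioned on cutting. Let $\Lambda_\ell$ be the reciprocal of the product of the first $\ell$ conditioning probabilities. Then $E(G_\ell/\Lambda_\ell)\le E_0G_\ell$. As $\Lambda_\ell$ is non-decreasing,
$$\max_{\ell\le M}G_\ell\le\Lambda_M\sum_{\ell\le m}G_\ell/\Lambda_\ell.$$
By Markov's inequality, it suffices to show that
$$E\log\Lambda_M=E\sum_{j<m}p_j\log(1/p_j)\le C\log^2m.$$
For $j<\tau$, use $p\log(1/p)\le1-p$ and (3). For $j\ge\tau$, use $p\log(1/p)\le p\log m+1/m$ and Theorem 1(b). ∎

We next use a variant of the assignment of vertices to regions in [13]. For a feasible system of $\ell$ constraints, let $v$ be the feasible point nearest the origin, and let $S$ be the set of constraints tight at $v$. Almost surely their normals are linearly independent, and all of them are non-redundant. Put $q=n-|S|$ and $N=\ell-|S|$, and let $k$ be the number of non-redundant constraints outside $S$. Then
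$$f=n-q+k. \tag{5}$$

By the Kuhn–Tucker conditions, a prescribed set $S$ is the tight set precisely when two conditions hold, up to null sets. The foot $v$ of the perpendicular from the origin to the flat of $S$ must be a positive combination of the normals in $S$. The other constraints must hold strictly at $v$. The first condition involves only the constraints in $S$. Therefore, in the independent system:

$(*)$ *Given feasibility, the tight set $S$ and its constraints, the other $N$ constraints are independent, with law $\mu$ conditioned to hold at $v$.*

The next inequality is of the kind used by Campi and Garatti [2] to relate the size of a compressed sample to the probability that a new observation changes it.

**Lemma 3.** *For $\kappa>0$, put $N'=\lceil\kappa N\rceil$ and*
$$G_\ell=\binom{N'}k\binom Nk^{-1}(1-p)^{N'-N}$$
*for feasible systems with $p<1$. Put $G_\ell=0$ otherwise. Then $E_0G_\ell\le1$.*

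**Proof.** Condition as in $(*)$. This only orients the remaining hyperplanes, so it does not change their probability of cutting a given polytope. Let $\pi_k(dr)$ be the probability that, when $k$ such constraints are added to $S$, all are non-redundant and $p\in dr$.

A given $k$-set is the non-redundant set outside $S$ exactly when its members are non-redundant among themselves and $S$, and no other constraint cuts the resulting polytope. So $(k,p)$ has law $\binom Nk(1-r)^{N-k}\pi_k(dr)$. The conditional mean of $G_\ell$ is thus at most
$$\sum_{k\le N'}\int\binom{N'}k(1-r)^{N'-k}\pi_k(dr).$$
This is the total mass of the same law with $N'$ in place of $N$, and equals $1$. ∎

**Theorem 2.** *Let $\mu$ be normal or Euclidean, let $m=2n+t$, and let $n\to\infty$.*

(a) *Suppose $t/\sqrt{2n}\to\xi\in\mathbb R$, and let $\Phi$ be the standard normal distribution function. Then $f/n$ converges in distribution to a variable equal to $1$ with probability $\Phi(\xi)$ and to $2$ otherwise. The total variation distance between depth-first and uniform selection, as joint laws of the hyperplanes and the region, tends to $\Phi(\xi)$.*

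(b) *If $t/\sqrt n\to\infty$, then $f=n+O_P(n/t+\log^2m)$.*

(c) *If $m\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$, then $f=n+O_P(\log m)$.*

**Proof.** Since $P_m$ has a vertex, $f\ge n$. Apply (5) to its $M$ cutting constraints. Lemmas 2 and 3 give, for any deterministic $\kappa=\kappa(n)$ and on the event $p_m<1$,
$$\binom{N'}k\binom Nk^{-1}(1-p_m)^{N'-N}\le\exp\big(O_P(\log^2m)\big). \tag{6}$$
For $\kappa>1$ the ratio of binomial coefficients is at least $\kappa^k$. Hence
$$k\log\kappa\le\big((\kappa-1)N+1\big)\log\frac1{1-p_m}+O_P(\log^2m). \tag{7}$$

In (b) and (c) we have $N\le M=O_P(n+\log m)$ and $p_m=O_P(1/t)$. Taking $\kappa=2$ proves (b). For (c), take $\kappa=m^{\varepsilon/(1+\varepsilon)}$, which makes the first term on the right of (7) $O_P(1)$.

For (a), Theorem 1(a) gives $\Pr(\tau\le m)\to\Phi(\xi)$ and $\Pr(m-s<\tau\le m)\to0$ for every fixed $s$. By Theorem 1(b), $p_m\to0$ in probability on $\{\tau\le m\}$. By (7) with $\kappa=2$, $f/n\to1$ there.

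Conditional on $\tau>m$, the selection is exactly uniform. The redundancy formula of [13, Theorem 2] then gives
$$E(m-f\mid\tau>m)=m\binom{m-1}n\Big/R(m,n)=O(\sqrt n),$$
so $f/n\to2$ under uniform selection. This proves the limit law.

The depth-first law dominates $\Pr(\tau>m)$ times the uniform law, so their distance is at most $\Pr(\tau\le m)$. The event $\{f<3n/2\}$ gives the matching lower bound. ∎

If $\log m=o(n)$, the bound $f\le M$ and the proof of Theorem 1(c) make $f/n$ uniformly integrable. Hence
$$Ef=(1+o(1))n\qquad\text{when } t/\sqrt n\to\infty\text{ and }\log m=o(n),$$
which is half the mean under uniform selection. The number of vertices is at most $\binom fn\le(n+1)^{f-n}$. For $(2+\varepsilon)n\le m\le n^{O(1)}$ it is therefore at most $\exp(O_P(\log^3n))$.

## 5. The law of the collapse

We now show that the term $n/t$ in Theorem 2(b) is exact up to $t$ of nearly linear size. The reason is that, in this range, a new constraint acts on the polytope as it would on a ball. Half of the cuts retain the center and leave the width essentially unchanged. The others retain a cap.

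Accordingly, let $V$ equal $1$ with probability $\frac12$, and otherwise equal $\sqrt{1-U^2}$ with $U$ uniform on $[0,1]$. Then
$$\nu=-E\log V=\tfrac12(1-\log2).$$
Take independent copies $V_i$ of $V$ and independent standard exponentials $e_i$, and put $I=\sum_{i\ge0}e_iV_1\cdots V_i$. Define a positive random variable $Z$ by
$$EF(Z)=\nu^{-1}E[F(I)/I]. \tag{8}$$
In particular,
$$EZ=\frac2{1-\log2}\approx6.52.$$

Let $X$ be the Markov process that, from state $x$, jumps at rate $x$ to $xV$. Its reciprocal is the increasing self-similar process associated with the compound Poisson subordinator with jumps $-\log V$. This subordinator is non-arithmetic and has mean $\nu$. The entrance theorem of Bertoin and Caballero [1] states that (8) is then a probability law and that
$$uX(u)\to Z\quad\text{in distribution as }uX(0)\to\infty. \tag{9}$$

**Theorem 3.** *Let $\mu$ be normal or Euclidean and let $m=2n+t$, where $t/\sqrt n\to\infty$ and $t=o(n/\log^{16}n)$. Then*
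$$\frac tn\,(f-n)\to Z\quad\text{in distribution.}$$

Two lemmas are needed. The first shows that, in the relevant range, the diameter of $T$ is much smaller than its Gaussian width. Put $\lambda=\log^2n$.

**Lemma 4.** *Let $3n/2\le\ell\le3n$ and $\lambda^7/n\le\delta\le1$. The probability that $\ell$ independent constraints are feasible and satisfy*
$$w\le\lambda\delta\quad\text{and}\quad(\operatorname{diam}T>2\delta\ \text{ or }\ q>n\delta)$$
*is at most $e^{-\lambda^2/4}$.*

**Proof.** Condition as in $(*)$, and take charts at $x=(v,1)/|(v,1)|$. Let $K$ be the chart of the polytope defined by $S$ alone. Then $0\in K$ and
$$Q=\{z\in K:\sigma_j+A_j'\cdot z\ge0\text{ for all }j\notin S\}.$$
The $N\in[n/2,3n]$ rows here are independent, with law $\mu$ conditioned on $\sigma_j>0$.

Put $\omega=w(K\cap\delta B)/\delta$. The set $K$ contains the $q$-dimensional space of directions of the flat of $S$, so $\omega^2\ge q/2$. Let $c_1\le\frac12$ be a small constant, chosen below.

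*Case 1: $\omega^2\le c_1n\delta$.* Then $q\le n\delta$. We show that $Q\subset\delta B$ with high probability, by Mendelson's small-ball argument [14].

By (1), the set $J=\{j\notin S:\sigma_j\le\delta/2\}$ has at least $cn\delta$ elements, except with probability $e^{-cn\delta}$. Given $J$, its rows $A_j'$ are independent, with a $\gamma'$-density between $c\mathbf 1_{\Omega_x}$ and $C$.

Let $\chi(r)=\min\{(-r-\frac12)_+,\frac12\}$. For every unit $z\perp x$ we have $\gamma'\{A'\cdot z\le-1\}>0.15$, so $E\chi(A_j'\cdot z)\ge c_2>0$. On the other hand, $\chi(A_j'\cdot z)=0$ for all $j\in J$ if $\delta z\in Q$. By convexity, $Q\not\subset\delta B$ therefore implies $Y\ge c_2|J|$, where
$$Y=\sup_{|z|=1,\ \delta z\in K}\ \sum_{j\in J}\big(E\chi(A_j'\cdot z)-\chi(A_j'\cdot z)\big).$$
Symmetrization and contraction [12] give
$$EY\le2E\sup_z\sum_{j\in J}\varepsilon_jA_j'\cdot z,$$
with independent random signs $\varepsilon_j$.

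For every convex $F$ we have $EF(\varepsilon_jA_j')\le EF(Cg)$, where $g$ is Gaussian in $x^\perp$. Indeed, after subtracting an affine function we may assume $F\ge0=F(0)$, and then $EF(\varepsilon_jA_j')\le CEF(g)\le EF(Cg)$. Replacing the summands one at a time gives $EY\le C\omega\sqrt{|J|}$. This is at most $c_2|J|/2$ if $c_1$ is small. By the bounded differences inequality, $Q\subset\delta B$, and hence $\operatorname{diam}T\le2\delta$, except with probability $2e^{-cn\delta}$.

*Case 2: $\omega^2>c_1n\delta$.* We show that $w>\lambda\delta$ with high probability. Now let $J=\{j\notin S:\sigma_j\le\delta/\lambda\}$. Except with probability $e^{-\lambda^6}$, we have $|J|\le Cn\delta/\lambda=o(\omega^2)$. Condition on such a $J$. All the $A_j'$ remain independent, with $\gamma'$-densities at most $C$.

Take an independent Gaussian $g\perp x$, and let $\Gamma$ have rows $g$ and $A_j'$, $j\in J$. By Gordon's bounds and the density bound, $\Gamma(K\cap\delta B)$ contains the centered ball of radius $\omega\delta/2$, except with probability $C^{|J|}e^{-\omega^2/10}\le e^{-\omega^2/20}$. We can then choose $z\in K\cap\delta B$, depending only on $\Gamma$, such that
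$$g\cdot z=\omega\delta/2,\qquad A_j'\cdot z=0\quad(j\in J).$$

The point $z/\lambda^2$ lies in $K$ and satisfies the constraints in $J$. It can violate another constraint only if $A_j'\cdot z<-\lambda\delta$. The total probability of this is at most $Cne^{-\lambda^2/2}$. Hence, except with joint probability $e^{-\lambda^2/3}$ over $g$ and the rows,
$$\max_{z'\in Q\cap B}g\cdot z'\ge\omega\delta/(2\lambda^2).$$
The left side is always non-negative. By Markov's inequality, outside a set of rows of probability $2e^{-\lambda^2/3}$ the displayed bound holds with $g$-probability at least $\frac12$. For such rows,
$$w\ge c\,w(Q\cap B)\ge c\,\omega\delta/\lambda^2\ge c\lambda^{3/2}\delta>\lambda\delta.\qquad∎$$

**Lemma 5.** *Consider any sequence of polytopes with $n\to\infty$, $w\to0$ and $\operatorname{diam}T=o(w)$. Conditional on the next constraint cutting, $p'/p\to V$ in distribution.*

**Proof.** Take the chart $Q$ at any $x\in T$. Then $W=w(Q)\to0$, and $Q$ has radius $o(W)$.

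Under $\mu$, the density of $\sigma$ on $[-W,W]$ is $(1+o(1))d$ for a number $d=d(n,x)\in[c,C]$. This is clear in the normal case. In the Euclidean case the density is the normal density times $E\psi(\sigma x+A')$, with $A'$ Gaussian. Here $b=\alpha'+o_P(1)$, and $\alpha'$ is centered normal with variance at most $1$. As a function of $b$, $\psi$ is bounded and uniformly Lipschitz apart from its jumps at $\pm10$. The probability that $\alpha'$ lies within $\eta$ of a jump is at most $C\eta$, which proves the assertion.

Take two independent constraints $A_1,A_2$. Let $L$ be the image of $Q$ under $z\mapsto(A_1'\cdot z,A_2'\cdot z)$, and let $\Delta$ be its Hausdorff distance from the centered disc of radius $W$. For Gaussian rows, Gordon's bounds and the variance bound give $E\Delta^2=o(W^2)$.

Let $\mathcal A$ be the event that $A_1$ cuts $P$ and $A_2$ cuts the retained part. It says that $(\sigma_1,\sigma_2)+L$ meets the open left half-plane and both open right quadrants. If $L$ is replaced by the centered disc of radius $r$, this event becomes
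$$\mathcal A_r=\{\sigma_1<r,\ (\sigma_1)_-^2+\sigma_2^2<r^2\},$$
whose area is a constant times $r^2$. Since $\mathcal A_{(W-\Delta)_+}\subset\mathcal A\subset\mathcal A_{W+\Delta}$, (1) gives
$$\Pr(\mathcal A\,\triangle\,\mathcal A_W)\le CE(W\Delta+\Delta^2)=o(W^2).$$
In the same way, $\{A_1\text{ cuts }P\}$ differs from $\{|\sigma_1|<W\}$ by probability $o(W)$. So $p=(2+o(1))dW$, and, given a cut, $\sigma_1/W$ is asymptotically uniform on $[-1,1]$.

Integrating over $A_2$ now gives
$$E\Big|\,p'\mathbf 1\{A_1\text{ cuts }P\}-2d\sqrt{W^2-(\sigma_1)_-^2}\ \mathbf 1\{|\sigma_1|<W\}\Big|=o(W^2).$$
Division by $p^2$ completes the proof. ∎

**Proof of Theorem 3.** We first show that $tp_m\to Z$, and then that $f-n=np_m+o_P(n/t)$.

*(Shape.)* By Theorem 1(a) and (3), with probability tending to one each $P_j$ with $2n-t\le j\le m$ results from between $3n/2$ and $3n$ cuts. Apply Lemma 2 to the indicator of the union of the events of Lemma 4 over $\delta=2^i\lambda^7/n\le1$, $i\ge0$. Since $\lambda^2\gg\log^2m$, with probability tending to one none of these events occurs. Then, for every such $j$ with $w_j\le\log n$,
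$$\operatorname{diam}T_j\le4\delta_j,\qquad q_j\le2n\delta_j,\qquad\text{where }\delta_j=\max(w_j/\lambda,\ \lambda^7/n). \tag{10}$$

*(A lower bound on $p_m$.)* Put $j_0=2n-t$. Then
$$\Pr(p_{j_0}\le\tfrac12)\le\Pr(\tau\le j_0)+4\Pr(\tau=j_0+1)\to0.$$
For $r\le\frac12$, consider the probability that $p_j>r\ge p_{j+1}$ at one of the next $2t$ steps. If $w_j>\log n$, Lemma 1(c) bounds it by $Ce^{-(\log^2n)/4}$ at that step. Otherwise, when (10) holds, Lemma 1(d) bounds it by $Cr$. Hence
$$\Pr(p_m\le r)\le Ctr+o(1). \tag{11}$$

*(Convergence of $tp_m$.)* Fix $0<\theta<1$ and put $j_\theta=2n+\lfloor\theta t\rfloor$. Estimates (4) and (11) also hold with $\lfloor\theta t\rfloor$ in place of $t$. So $tp_j$ is bounded away from $0$ and $\infty$ in probability, uniformly for $j_\theta\le j\le m$. By Lemma 1(a), the same is true of $tw_j$.

Since $t=o(n/\lambda^8)$, with probability tending to one $\delta_j=w_j/\lambda$ throughout this interval. By (10), Lemma 5 applies to every cut in it. Its convergence is uniform over these polytopes, because it holds along arbitrary sequences.

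Pass to a subsequence along which $tp_{j_\theta}$ converges in distribution, and give $X(0)$ the limiting law. The waiting time for the next cut is geometric with parameter $p_j$, and is independent of the cut itself. Divided by $t$, it is asymptotically exponential with rate $tp_j$. The cut multiplies $p_j$ by a factor whose conditional law tends to that of $V$. The number of cuts in the interval is bounded in probability, as $p_j$ is non-increasing. Induction on the successive cuts therefore gives
$$tp_m\to X(1-\theta)\quad\text{in distribution.}$$
By (11) at time $j_\theta$, $\Pr(X(0)<\theta^{-1/2})\le C\sqrt\theta$. Letting $\theta\to0$ and using (9), we find that every subsequential limit of $tp_m$ has the law of $Z$.

*(Facets.)* By (10), $q=o_P(n/t)$ for $P_m$. Theorem 1 and (3) give $M=2n+O_P(\sqrt n)$, so $N=M-n+q=(1+o_P(1))n$. Fix $0<\eta<1$. From (7) with $\kappa=1+\eta$,
$$k\log(1+\eta)\le(\eta+o_P(1))\,np_m+O_P(\log^2n).$$
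In particular, $k=o_P(n)$.

Now take $\kappa=1-\eta$ in (6). The binomial ratio is at least $((N'-k)/N)^k$, and $(1-p_m)^{N'-N}\ge e^{(\eta N-1)p_m}$. Thus
$$k\Big(\log\frac1{1-\eta}+o_P(1)\Big)\ge(\eta-o_P(1))\,np_m-O_P(\log^2n).$$
Here $np_m=O_P(n/t)$, $\log^2n=o(n/t)$, and $\eta$ is arbitrary. It follows that $k=np_m+o_P(n/t)$. By (5),
$$\frac tn(f-n)=tp_m+o_P(1),$$
and the theorem follows. ∎

## 6. Conclusions

For normal and Euclidean hyperplanes in high dimension, we have established three properties of depth-first generation. First, after its first reversal the search makes only $O(\log m)$ further choices on average, with a constant independent of the dimension. Second, it separates from uniform selection at $m=2n+O(\sqrt n)$, where half of the facets are lost. A family of test problems generated this way can thus be much simpler than the hypercube-like averages of [13] suggest. Third, for $\sqrt n\ll t\ll n/\log^{16}n$, the number of facets in excess of $n$ is asymptotically distributed as $Zn/t$.

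Some assumption on the directions of the hyperplanes is necessary. If they are all orthogonal to coordinate axes, the procedure returns a box, with $(2-o(1))n$ facets once many independent hyperplanes have been drawn for each axis.

Two questions remain open. Theorem 3 suggests that $f-n$ is bounded in probability when $t$ is proportional to $n$, where we have proved only $O_P(\log^2n)$. Our bounds also grow with $m$, so they do not describe the limit $m\to\infty$ in a fixed dimension.
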